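\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bo}{b^{\mathrm{out}}}
\newcommand{\bi}{b^{\mathrm{in}}}
\newcommand{\tin}{t^{\mathrm{in}}}
\newcommand{\tout}{t^{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}

\title{Direct Search Is Optimal at High Accuracy:\\
The Complexity of Nonconvex Optimization under Bandit Feedback,\\
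With and Without Plant Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-point direct search finds an $\varepsilon$-stationary point of an $L$-smooth loss on $\real^p$ with initial gap $\Delta$ from $O(pL\Delta\varepsilon^{-2})$ exact function values. This rate was known to be optimal only when $p$ exceeds $L\Delta\varepsilon^{-2}$, a condition that fails in any given dimension once $\varepsilon$ is small. We prove that it is optimal among all randomized algorithms, up to an absolute constant, for every $p$ above an absolute constant and every $\varepsilon\le c\sqrt{L\Delta}$. We then determine the complexity when the values are transient measurements of an unknown contractive plant with time constant $\tau$ and gain $\kappa$. Under mild conditions on the parameters, the number of plant steps is
\[
\Theta\Big(\frac{pL\Delta}{\varepsilon^2}\Big[1+\tau\log\Big(2\min\Big\{\frac\kappa\varepsilon,\frac HL\Big\}\Big)\Big]\Big),
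\]
where $H\in[L,\infty]$ bounds the curvature of the transients. For Lipschitz plants ($H=\infty$), direct search with held inputs is optimal and the factor $\log(1/\varepsilon)$ is necessary. For smooth plants, a new deterministic controller cancels the transients and attains the static rate $\varepsilon^{-2}$ with no accuracy floor. The lower bounds combine a multiscale loss, whose constants depend neither on the dimension nor on the number of scales, with a conservation law for the information that an experiment can extract about a steady-state gain.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}
Many decisions in engineering have to be tuned from measured performance alone. The underlying problem is
\begin{equation}\label{eq:main}
\min_{u\in\real^p}\ \Phi(u),
\end{equation}
where $\Phi$ is smooth and nonconvex, and each trial of a decision returns one number. When $\Phi$ is the steady-state cost of a dynamical system, that number is not even $\Phi(u)$, because the system is still responding to earlier trials.

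Robert and Bianchin~\cite{RB} analyzed an accept--reject direct-search method in both situations. With exact values it reaches $\|\nabla\Phi\|\le\varepsilon$ in $O(p\varepsilon^{-2})$ steps. On a contractive plant with a constant disturbance it has the same complexity up to logarithms, provided that $\varepsilon$ is above a floor set by the plant. They list lower bounds among the open directions. Two basic questions underlie their results. Is $p\varepsilon^{-2}$ the true price of high accuracy on a problem of given size? And can this rate be kept, at every accuracy, when the measurements come from a running plant? This paper answers both.

\subsection{Related works}
Write $N=L\Delta/\varepsilon^2$. The upper bound $O(pN)$ is attained by finite differences, by random gradient estimates~\cite{NS}, and by randomized direct search~\cite{BGR,RB}. Carmon et al.~\cite{CDHS} proved that $\Omega(N)$ gradient queries are needed in high dimension. Xia and Yuan~\cite{XY} recently obtained the product $\Omega(pN)$ for exact values and randomized algorithms when $p\gtrsim N\log N$; see~\cite{PTJ} for deterministic algorithms in the same range. Like~\cite{XY}, we force the algorithm to solve a fresh linear estimation problem at each stage. Their stages use mutually orthogonal directions, which limits the number of stages to the dimension.

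In fixed dimension, lower bounds come from hidden descending paths~\cite{Vav,BM}. Ou, Paudice and Wang~\cite{OPW} proved that $\widetilde\Omega(N)$ gradient queries are needed for fixed $p\ge6$, and Zhou, Liu and Suzuki~\cite{ZLS} obtained $\Omega(N)$ for fixed $p\ge7$. These bounds have no factor $p$. We take from~\cite{OPW} the idea of nested rooms with hidden exits, and implement it differently so that all constants are independent of $p$. Some threshold on $p$ is necessary, since $O(\sqrt N)$ values suffice in the plane~\cite{HZ}.

In feedback optimization, the classical way to handle plant dynamics is time-scale separation~\cite{HBHD}. The model-free controllers of~\cite{He,MB,RB} use transient measurements directly, and their guarantees contain an error term or an accuracy restriction that depends on the plant. When the memory lies in Markovian noise rather than in the response to the inputs, dimension and mixing time can enter the complexity additively~\cite{PCGB}. For plants with hidden state we find that they multiply.

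The experiment length needed to identify an entire linear system has been studied in~\cite{DTT,ZLW,CWR}. Optimization requires only the steady-state gain, so counting the unknown parameters of the system gives no lower bound here. Our argument uses an exponentially decaying Gaussian prior, as in kernel-based identification~\cite{PDC}. Its algebraic core is a state-space form of the classical determinant formula for Blaschke--Potapov products~\cite{Pot}.

\subsection{Statement of contributions}
We prove three results. First, $\Omega(pN)$ exact values are necessary for all $p\ge C$ and $N\ge C$, with no relation between $p$ and $N$ (Theorem~\ref{thm:static}). Second, plant dynamics multiply this bound by
\begin{equation}\label{eq:kstar}
k_*:=1+\tau\log\big(2\min\{\kappa/\varepsilon,\,H/L\}\big)
\end{equation}
whenever $p\ge C\log(2k_*)$ (Theorem~\ref{thm:plant}). This holds with noiseless measurements and for every controller, whether or not it waits for the plant. Third, we give controllers that match the bound (Theorems~\ref{thm:hold} and~\ref{thm:smooth}). The first is the method of~\cite{RB} with held inputs, and the second is new.

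\subsection{Comparison with related methods}
Table~\ref{tab:comp} lists the bounds. For $N\ge p$, Rows~2--3 give a lower bound of order at most $\max\{p^2/\log p,\,N\}$. Row~4 improves this by the full factor $p$ once $N\ge p^2$. Rows~6--7 show that the floor in Row~5 can be removed, and give the cost of removing it.

\begin{table}[ht]
\centering\small
\begin{tabular}{clll}
\toprule
&Source&Complexity&Range\\
\midrule
\multicolumn{4}{c}{\textbf{Exact values}}\\
1&\cite{NS,BGR,RB}&$O(pN)$&all $p$\\
2&\cite{XY}&$\Omega(pN)$&$p\gtrsim N\log N$\\
3&\cite{OPW,ZLS} (even with gradients)&$\widetilde\Omega(N)$, $\Omega(N)$&fixed $p\ge6$, $p\ge7$\\
4&\textbf{This work}&$\Theta(pN)$&$p\ge C$\\
\midrule
\multicolumn{4}{c}{\textbf{Transient measurements of a contractive plant}}\\
5&\cite{RB}&$O(p\varepsilon^{-2}\log^2(\sqrt p/\varepsilon))$&$\varepsilon$ above a floor\\
6&\textbf{This work}, Lipschitz plants&$\Theta(pN[1+\tau\log(2\kappa/\varepsilon)])$&$C\log(2k_*)\le p\le\kappa/\varepsilon$\\
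7&\textbf{This work}, smooth plants&$\Theta(pN[1+\tau\log(2H/L)])$&$p\ge C\log(2k_*)$, small $\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Steps needed to reach an $\varepsilon$-stationary point, with $N=L\Delta/\varepsilon^2$. Corollary~\ref{cor:main} gives the precise conditions for Rows~4, 6 and~7.}
\label{tab:comp}
\end{table}

\subsection{Paper organization and notation}
Section~\ref{sec:problem} defines the two feedback models. Section~\ref{sec:static} builds the hard loss and treats exact values. Section~\ref{sec:control} treats plants, and Section~\ref{sec:concl} concludes.

Norms are Euclidean and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. The constants in $O$, $\Omega$ and $\Theta$ in our results are absolute. A first time at which an event occurs is $\infty$ if the event never occurs.

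\section{Problem formulation}\label{sec:problem}

\begin{assumption}[Loss]\label{as:loss}
The gradient of $\Phi:\real^p\to\real$ is $L$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.
\end{assumption}

Under \emph{exact feedback}, the decision $u_t$ returns $\Phi(u_t)$. Under \emph{plant feedback}, it returns $\Psi(u_t,y_{t+1})$, where
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t),\qquad y_{t+1}=h(x_{t+1}).
\end{equation}
The state has arbitrary finite dimension and is not observed. This is the constant-disturbance model of~\cite{RB}, with the disturbance absorbed in $f$ and $h$.

\begin{assumption}[Plant]\label{as:plant}
The map $f$ is $\rho$-Lipschitz in $x$, with $\rho\in(0,1)$, and $L_f$-Lipschitz in $u$. The map $h$ is $L_h$-Lipschitz, $\Psi$ is $L_\Psi$-Lipschitz in $y$, and
\[
L_\Psi L_hL_f/(1-\rho)\le\kappa .
\]
If $x_{\rm ss}(u)$ denotes the fixed point of $f(\cdot,u)$, then $\Phi(u):=\Psi(u,h(x_{\rm ss}(u)))$ satisfies Assumption~\ref{as:loss}. The plant starts at rest, $x_0=x_{\rm ss}(0)$.
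\end{assumption}

We call $\tau:=1/\log(1/\rho)$ the time constant, and set $u_t=0$ for $t<0$. By contraction, the measurement at time $t$ is a fixed function $Y(u_t,u_{t-1},\dots)$, defined on all bounded sequences. For $j\ge1$, it is $\kappa(1-\rho)\rho^j$-Lipschitz in the input of lag $j$. We write $\nabla_jY$ for the gradient in that input.

\begin{assumption}[Curvature of the transients]\label{as:H}
Either $H=\infty$, in which case nothing is required, or $L\le H<\infty$, $Y$ is continuously differentiable, and
\[
\sum_{j\ge i}\|\nabla_jY(\mathbf u)-\nabla_jY(\mathbf u')\|\le H\rho^{i/2}\sup_j\|\mathbf u_j-\mathbf u'_j\|\qquad\text{for all }i\ge1 .
\]
\end{assumption}

\begin{example}[Smooth plants]
Suppose that $f$, $h$ and $\Psi$ have Lipschitz Jacobians. By the chain rule, $\nabla_jY$ is a product of $j+3$ bounded Jacobians, of which $j$ have norm at most $\rho$. Each factor is Lipschitz in $\mathbf u$. The Lipschitz constant of $\nabla_jY$ is thus at most a plant-dependent multiple of $(j+1)\rho^{j}$, so Assumption~\ref{as:H} holds with a finite $H$.
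\end{example}

An \emph{algorithm} knows $\varepsilon$ and the parameters of the class. It chooses each $u_t\in\real^p$ as a measurable function of a random seed and the earlier measurements. Let $\mathcal T_{\rm exact}$ be the least $T$ for which some algorithm guarantees
\[
\E\Big[\min_{t<T}\|\nabla\Phi(u_t)\|\Big]\le\varepsilon
\]
under exact feedback for every loss satisfying Assumption~\ref{as:loss}. Define $\mathcal T_{\rm plant}$ in the same way for plant feedback under Assumptions~\ref{as:plant} and~\ref{as:H}. An output that was never tried can be counted as one more decision.

\begin{problem}[Minimax complexity under bandit feedback]
Determine $\mathcal T_{\rm exact}$ and $\mathcal T_{\rm plant}$ up to absolute constants.
\end{problem}

\section{Lower bound under exact bandit feedback}\label{sec:static}

\subsection{Statement and outline}

\begin{theorem}[Lower bound for exact values]\label{thm:static}
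There are absolute constants $c,C>0$ such that the following holds for all $p\ge C$ and $\varepsilon\le c\sqrt{L\Delta}$. For every algorithm there is a loss satisfying Assumption~\ref{as:loss} on which, with probability at least $3/4$,
\[
\|\nabla\Phi(u_t)\|>2\varepsilon\qquad\text{for all }t<c\,pL\Delta/\varepsilon^2 .
\]
\end{theorem}

The hard loss has a valley that descends through order $N$ small rooms. Each of these has a hidden exit, which can be located only from linear measurements, so crossing it takes order $p$ queries. A deep valley must be wide, and a wide valley is easy to follow. To prevent this, most of the depth is carried by larger rooms with flat floors, whose exits are found only by crossing the smaller rooms inside them. The connections between large rooms waste a fraction of the depth that is summable over the scales.

We carry out the proof for measurements that may be masked by a transient. Theorem~\ref{thm:static} is the unmasked case, and Section~\ref{sec:control} uses the general one.

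\subsection{A conservation law for steady-state information}

Fix $r\in(0,1)$ and $S\ge0$, and put
\begin{equation}\label{eq:kS}
\beta=r^{-2}-1,\qquad \nu=\frac S{\sqrt\beta},\qquad
k_S=\max\Big\{1,\frac{\log(1+S^2)}{2\log(1/r)}\Big\},\qquad T_0=\Big\lfloor \frac{dk_S}2\Big\rfloor,
\end{equation}
where $d=p-1$. Let $\theta,\gamma_0,\dots,\gamma_{T_0-1}$ be independent $\mathcal N(0,I_d/d)$ vectors. An input sequence $w_t\in\real^d$, with $w_t=0$ for $t<0$, produces
\begin{equation}\label{eq:z}
z_t=\ip\theta{w_t}+\nu\sum_{k<T_0}r^k\ip{\gamma_k}{w_{t-k}-w_{t-k-1}} .
\end{equation}
This is a linear system with steady-state gain $\theta$ and an unknown transient of strength $S$.

\begin{lemma}[Conservation law]\label{lem:cons}
Let $w_0,\dots,w_{m-1}$ be chosen adaptively, with $m\le T_0$. Given the seed and $z_0,\dots,z_{m-1}$, the vector $\theta$ is Gaussian with covariance $\Sigma/d$, where
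\begin{equation}\label{eq:trace}
0\preceq\Sigma\preceq I,\qquad \tr(I-\Sigma)\le m/k_S .
\end{equation}
If $S=1$ and $w_0\ne0$, then $\det\Sigma=r^{2m}$, whatever the inputs. For every $S\ge0$, any estimate $\hat\theta$ based on these data satisfies
\begin{equation}\label{eq:smallball}
\Prob\big(\|\hat\theta-\theta\|\le1/4\big)\le e^{-d/8}.
\end{equation}
\end{lemma}

\begin{proof}
Fix the seed. Each $z_t$ is a linear functional of $(\theta,\gamma)$ determined by the earlier data. By successive conditioning, the posterior is Gaussian and is the same as if the realized inputs had been fixed in advance. Each measurement lowers the covariance by a positive semidefinite matrix of rank at most one. Hence $0\preceq\Sigma\preceq I$ and $\tr(I-\Sigma)\le m$. This proves \eqref{eq:trace} for $S=0$.

Let $S>0$. Define $D_t\in(\real^d)^{T_0}$ by its blocks $(D_t)_k=r^{k-t}(w_{t-k}-w_{t-k-1})$. Then
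\[
r^{-t}z_t=\sum_k\ip{r^{-k}\theta+\nu\gamma_k}{(D_t)_k}.
\]
Let $V$ be the span of $D_0,\dots,D_{m-1}$. The shift that drops block $0$ and appends a zero block maps $D_t$ to $D_{t-1}$, and $D_0$ to $0$. It therefore restricts to a nilpotent map $F:V\to V$. Let $E:V\to\real^d$ return block $0$. Block $k$ of $v\in V$ is $EF^kv$, and
\[
F^*F+E^*E=I .
\]
Put $K=\sum_kr^{-k}EF^k=E(I-F/r)^{-1}$. The data are equivalent to $K^*\theta+\nu\,\mathrm{proj}_V\gamma$, so
\[
\Sigma^{-1}=I+S^{-2}\beta KK^* .
\]
Expanding both sides gives the identity
\[
(I-F/r)^*(I-F/r)+\beta E^*E=(I/r-F)^*(I/r-F).
\]
Since $F$ is nilpotent, $\det(I-F/r)=1$ and $\det(I/r-F)=r^{-\dim V}$. Therefore
\begin{equation}\label{eq:det}
\det(I+\beta KK^*)=\det(I+\beta K^*K)=r^{-2\dim V}.
\end{equation}
If $w_0\neq0$ then $\dim V=m$, which gives the claim for $S=1$. In general, let $\lambda_i$ be the eigenvalues of $\beta KK^*$. By concavity of the logarithm and \eqref{eq:det},
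\[
\tr(I-\Sigma)=\sum_i\frac{\lambda_i}{S^2+\lambda_i}\le\sum_i\min\Big\{1,\frac{\lambda_i}{S^2}\Big\}
\le\sum_i\frac{\log(1+\lambda_i)}{\log(1+S^2)}\le\frac{2m\log(1/r)}{\log(1+S^2)} .
\]
This proves \eqref{eq:trace}.

Finally, \eqref{eq:trace} gives $\tr\Sigma\ge d/2$, so $\det(I+\Sigma)\ge2^{\tr\Sigma}\ge2^{d/2}$. A Gaussian integral gives
$\E[e^{-d\|\theta-\hat\theta\|^2/2}\mid\text{data}]\le\det(I+\Sigma)^{-1/2}$.
By Markov's inequality, the probability in \eqref{eq:smallball} is at most $e^{d/32}2^{-d/4}\le e^{-d/8}$.
\end{proof}

For $S=1$, Lemma~\ref{lem:cons} says that each step reveals exactly $\log(1/r)$ nats about $\theta$. The choice of excitation decides in which directions this information is gained, but cannot change its amount.

\subsection{Construction of the hard loss}\label{sec:construction}

Write $u=(s,a)\in\real\times\real^d$ and let $e_s=(1,0)$. A dot denotes $\partial/\partial s$. Let $\sigma(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define the bump
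\[
b_{\xi,R}(a)=\sigma(2-2\|a-\xi\|/R).
\]
It equals $1$ for $\|a-\xi\|\le R/2$ and $0$ for $\|a-\xi\|\ge R$. Its gradient is bounded by $3/R$ and is $C/R^2$-Lipschitz. For $1/4\le x\le 1$ we have $2\sigma'(x)\ge3(1-x)\ge1-\sigma(x)$. Since $\sigma(1/4)<1/4$,
\begin{equation}\label{eq:wall}
\|\nabla b_{\xi,R}\|\ge(1-b_{\xi,R})/R\qquad\text{wherever }b_{\xi,R}\ge1/4 .
\end{equation}

\paragraph{Scales.}
Let $R_0$ be a sufficiently large absolute constant. Set
\[
R_{\ell+1}=R_\ell^{1.1},\qquad \Lambda_0=5R_2,\qquad
M_\ell=\lfloor R_\ell^{1.5}/\Lambda_{\ell-1}\rfloor,\qquad
\Lambda_\ell=M_\ell\Lambda_{\ell-1}+4R_{\ell+2},
\]
and $n_\ell=M_1\cdots M_\ell$, with $n_0=1$. Note that $R_{\ell+2}=R_\ell^{1.21}$. By induction, $\Lambda_\ell\le2R_\ell^{1.5}$, $M_\ell\ge2$, and $R_\ell^{1.5}/2\le M_\ell\Lambda_{\ell-1}\le R_\ell^{1.5}$. Consequently
\begin{equation}\label{eq:lossless}
n_\ell\le\Lambda_\ell\le n_\ell\Lambda_0\prod_{j\ge1}(1+8R_j^{-0.29})\le Cn_\ell .
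\end{equation}

We define \emph{rooms} and \emph{chains} of level $\ell$ recursively. Each is a random function $P(s,a)$, with $s$ in an interval. Each takes as a parameter a deterministic affine \emph{amplitude} $A(s)$, which must satisfy
\begin{equation}\label{eq:amp}
\dot A=2,\qquad R_{\ell+1}\le A\le5R_{\ell+1}^{1.5}
\end{equation}
on that interval. A room has an \emph{exit} $\zeta$ with $\|\zeta\|\le R_{\ell+1}/8$. It starts as $A\bo$ and ends as $A\bi$, where
\[
\bo=b_{0,R_{\ell+1}},\qquad \bi=b_{\zeta,R_\ell}.
\]
Note that $\bo=1$ near the support of $\bi$. A \emph{phase} of level $\ell$ is an interval $[s_0,s_0+R_{\ell+2}]$. On it we write $\mu=\sigma((s-s_0)/R_{\ell+2})$, so that $0\le\dot\mu\le3/(2R_{\ell+2})$.

\paragraph{Rooms of level $0$.}
Fix an event $\mathcal G$ for the variables $(\theta,\gamma)$ of \eqref{eq:z}, of probability at least $1/2$, on which $\|\theta\|\le2$. Draw $(\theta,\gamma)$ conditioned on $\mathcal G$. Put $\zeta=R_1\theta/16$ and
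\[
\psi(a)=\frac2{R_0}\,\bo(a)\Big(R_1^2-\frac{\|a\|^2}2+\ip\zeta a\Big).
\]
Then $0\le\psi\le4R_0^{1.2}$. The room consists of three successive phases:
\begin{equation}\label{eq:room0}
P=A\bo+\mu\psi,\qquad P=A\big((1-\mu)\bo+\mu\bi\big)+\psi,\qquad P=A\bi+(1-\mu)\psi .
\end{equation}

\paragraph{Chains of level $\ell$.}
A chain has $M$ successive links, where $1\le M\le M_{\ell+1}$. Let $\xi_0=0$, and let $\xi_1,\dots,\xi_M$ be independent and uniform in the ball of radius $R_{\ell+2}/8$ about $0$. Link $j$ begins with an independent room of level $\ell$, translated by $\xi_{j-1}$. Let $\zeta_j$ be its translated exit. Two phases follow, a \emph{tunnel} and a \emph{widening}:
\begin{equation}\label{eq:tunnel}
P=A\,b_{(1-\mu)\zeta_j+\mu\xi_j,\,R_\ell},\qquad P=A\,b_{\xi_j,\,(1-\mu)R_\ell+\mu R_{\ell+1}} .
\end{equation}
The chain starts as $Ab_{0,R_{\ell+1}}$ and ends as $Ab_{\xi_M,R_{\ell+1}}$. We call $\xi_M$ its endpoint.

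\paragraph{Rooms of level $\ell\ge1$.}
Write $A=A_1+A_2(s)$, where $A_1\ge0$ is constant and $A_2=R_{\ell+1}$ at the start of the room. The room has three successive parts:
\begin{align}
P&=A_1\bo+A_2\,b_{0,\,(1-\mu)R_{\ell+1}+\mu R_\ell},\label{eq:split}\\
P&=A_1\bo+P',\label{eq:inner}\\
P&=(1-\mu)A_1\bo+(\mu A_1+A_2)\bi .\label{eq:fade}
\end{align}
The first and last are phases. In \eqref{eq:inner}, $P'$ is a chain of level $\ell-1$ with $M_\ell$ links and amplitude $A_2$. The exit $\zeta$ is the endpoint of $P'$.

\medskip
By induction, a link of level $\ell$ has length $\Lambda_\ell$ and contains $n_\ell$ rooms of level $0$. In particular, $R_\ell\le A_2\le R_{\ell+1}+2\Lambda_\ell\le5R_\ell^{1.5}$, so $A_2$ satisfies \eqref{eq:amp} at level $\ell-1$. Also by induction, a room of level $\ell$ is supported in $\|a\|\le R_{\ell+1}$, and a chain of level $\ell$ is supported in $\|a\|\le R_{\ell+2}/4$.

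\begin{lemma}[Geometry of rooms and chains]\label{lem:geom}
Every room and every chain has a $C$-Lipschitz gradient, with $C$ independent of $\ell$ and $d$. It satisfies $0\le P\le A+C$ and, throughout its domain,
\begin{equation}\label{eq:steep}
\|\nabla P-e_s\|>1/8 .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $P$ are immediate by induction. Adjacent pieces have the same value and gradient on their common boundary, because $\dot\mu=0$ there. In a phase of level $\ell$, all radii are at least $R_\ell$. Centers and radii move with total speed at most $1$ and acceleration at most $C/R_\ell$. Moreover $\dot\mu\le C/R_\ell$ and $|\ddot\mu|\le C/R_\ell^2$. The second derivatives of the bump terms are thus bounded by $C(1+A/R_\ell^2)\le C$, since $A\le5R_\ell^{1.65}$. The terms with $\psi$ involve only absolute constants. In \eqref{eq:inner}, $\bo$ is constant near the support of $P'$, so the bounds of different levels do not add.

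To prove \eqref{eq:steep}, suppose that $|\dot P-1|\le1/8$ and $\|\nabla_aP\|\le1/8$ at some point. We reach a contradiction in each kind of piece.

\emph{Pieces \eqref{eq:tunnel} and \eqref{eq:split}.} Let $b$ be the moving bump, $R$ its radius, and $\bar A\ge R$ its amplitude. The two bumps in \eqref{eq:split} are concentric, so in all cases $\bar A\|\nabla_a b\|\le\|\nabla_aP\|\le1/8$. We have $\dot P=2b+\bar A\dot b$, and the speed bound gives $|\dot b|\le\|\nabla_ab\|$. Hence $b\in[3/8,5/8]$. Now \eqref{eq:wall} gives $\bar A\|\nabla_ab\|\ge3/8$, a contradiction.

\emph{Piece \eqref{eq:inner}.} For $\|a\|<R_{\ell+1}/2$ we have $\nabla P=\nabla P'$, and induction applies. Elsewhere $\dot P=0$.

\emph{Piece \eqref{eq:fade}.} Here $\dot P=2\bi-A_1\dot\mu(\bo-\bi)\le2\bi$. Thus $\bi\ge7/16$, and $\bo=1$ nearby. It follows that $\dot P=2-(2+A_1\dot\mu)(1-\bi)$. Using $\dot P\le9/8$ and \eqref{eq:wall},
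\[
\|\nabla_aP\|\ge\frac{A_2(1-\bi)}{R_\ell}\ge\frac78\cdot\frac{A_2}{R_\ell(2+A_1\dot\mu)} .
\]
In this phase $A_2\ge2M_\ell\Lambda_{\ell-1}\ge R_\ell^{1.5}$, while $R_\ell(2+A_1\dot\mu)\le10R_\ell^{1.44}$. The right-hand side therefore exceeds $1/8$.

\emph{Pieces \eqref{eq:room0}.} For $a\ne\zeta$, let $\partial_e$ be the derivative in the direction $(\zeta-a)/\|\zeta-a\|$. Where $\nabla\bo\neq0$ we have $\|a\|\ge4\|\zeta\|$. Consequently
\begin{equation}\label{eq:mono}
\partial_e\bo\ge\tfrac35\|\nabla\bo\|,\qquad\partial_e\bi=\|\nabla\bi\|,\qquad\partial_e\psi\ge2\bo\|a-\zeta\|/R_0 .
\end{equation}
In the first and third phases, $|\dot\mu\psi|\le6R_0^{-0.01}\le1/8$. The bump $b$ multiplying $A$ thus lies in $[3/8,5/8]$. By \eqref{eq:wall}, \eqref{eq:amp} and \eqref{eq:mono}, $\partial_eP\ge\frac35\cdot\frac38>\frac18$. In the second phase, $\dot P\le2\bo$, so $\bo\ge7/16$. Then \eqref{eq:mono} forces $\|a-\zeta\|\le R_0/7$. At such a point $\bo=\bi=1$, so $\dot P=2$, again a contradiction.
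\end{proof}

\subsection{Time needed to traverse a chain}

Index the level-$0$ rooms inside a room or chain by $\alpha$, and denote their variables by $(\theta_\alpha,\gamma_\alpha)$. Separating the term of $\psi$ that is linear in $\zeta$, we write
\begin{equation}\label{eq:decomp}
P(u)=\Pi(u)+\sum_\alpha\ip{\theta_\alpha}{w_\alpha(u)} .
\end{equation}
In coordinates centered at room $\alpha$, $w_\alpha(s,a)=\frac{R_1}{8R_0}\chi(s)\bo(a)\,a$. Here $\chi$ equals $\mu$, $1$ and $1-\mu$ on the three phases, and $0$ elsewhere. Each $w_\alpha$ and its Jacobian are $C$-Lipschitz. Near any point, at most one $w_\alpha$ is nonzero.

Let $z_{\alpha,t}$ be the signal \eqref{eq:z} with variables $(\theta_\alpha,\gamma_\alpha)$ and inputs $w_\alpha(u_t)$. The \emph{masked oracle} answers the query $u_t=(s_t,a_t)$ with
\begin{equation}\label{eq:oracle}
\Big(\Pi(u_t),\ \sum_\alpha z_{\alpha,t}\Big).
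\end{equation}
For an isolated room or chain, we extend $\Pi$ by zero outside its interval. When $S=0$, the two entries of \eqref{eq:oracle} sum to $P(u_t)$.

Put $W_\ell=R_\ell^{1.05}$, so that $2R_\ell\le W_\ell\le R_{\ell+1}/64$. Define
\[
\eta_0=2T_0e^{-d/8},\qquad\eta_{\ell+1}=\eta_\ell+T_0R_\ell^{6-d/40}.
\]

\begin{lemma}[Traversal time]\label{lem:time}
The following hold for every algorithm that uses the masked oracle.
\begin{enumerate}
\item[(a)] For a room of level $\ell$, the first time $t^\star$ with $\|a_t-\zeta\|\le W_\ell$ satisfies
\[
\E\min\{t^\star,n_\ell T_0\}\ge(1-\eta_\ell)\,n_\ell T_0 .
\]
\item[(b)] For a chain of level $\ell$ with $M$ links, the first time $t^\star$ with $\|a_t-\xi_M\|\le W_{\ell+1}$ satisfies
\[
\E\min\{t^\star,Mn_\ell T_0\}\ge(1-\eta_{\ell+1})\,Mn_\ell T_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a) at level $0$.} Before $t^\star$, the bump $\bi$ vanishes at every query. Replacing it by zero in the oracle therefore does not change $t^\star$. After this replacement $\Pi$ is deterministic, and the algorithm learns only the signal \eqref{eq:z}. We have $\zeta=R_1\theta/16$ and $W_0\le R_1/64$. By \eqref{eq:smallball} and a union bound, $\Prob(t^\star<T_0)\le T_0e^{-d/8}$ under the unconditioned Gaussian law. Conditioning on $\mathcal G$ at most doubles this probability.

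\emph{Part (b) at level $\ell$ implies (a) at level $\ell+1$.} Before $t^\star$, the bump $\bi$ in \eqref{eq:fade} vanishes at every query. What remains of the room is its inner chain plus a deterministic function. The algorithm can thus be simulated from the oracle of that chain up to time $t^\star$.

\emph{Part (a) implies (b) at the same level.} Put $\bar T=Mn_\ell T_0$. For $1\le j\le M$, let \emph{run $j$} use the same algorithm and seed, but with everything after the room of link $j$ deleted from the oracle. This run is independent of $\xi_j,\dots,\xi_M$ and of the variables of the later rooms. Call a query $(s,a)$ \emph{$j$-bad} if one of the following holds:
\begin{enumerate}
\item[(i)] $\|a-\xi_i\|\le W_{\ell+1}$ for some $i\ge j$;
\item[(ii)] it lies in the support of tunnel $i$ for some $i>j$;
\item[(iii)] it lies in the support of tunnel $j$, and $\|a-\zeta_j\|>W_\ell$.
\end{enumerate}
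Condition on run $j$ and $\zeta_j$, and fix one query of that run. For each $i$, event (i) has probability at most $(8W_{\ell+1}/R_{\ell+2})^d$. The value of $s$ selects at most one tunnel and fixes its $\mu$. In (ii), the center of the tunnel is $(1-\mu)\xi_{i-1}+\mu\xi_i$ plus an independent offset. One of the two coefficients is at least $1/2$, so the probability is at most $(16R_\ell/R_{\ell+2})^d$. In (iii), we need $\mu\|\xi_j-\zeta_j\|\ge W_\ell/2$, and hence $\mu\ge W_\ell/R_{\ell+2}$. The probability is then at most $(8R_\ell/W_\ell)^d$. All three bounds are at most $R_\ell^{-d/40}$.

Let $\mathcal B$ be the event that, for some $j$, run $j$ makes a $j$-bad query before time $\bar T$. Both $M+1$ and $Mn_\ell$ are at most $R_\ell^2$. Therefore
\begin{equation}\label{eq:bad}
\Prob(\mathcal B)\le M\bar T(M+1)R_\ell^{-d/40}\le T_0R_\ell^{6-d/40}.
\end{equation}

In run $j$, let $\tin_j$ be the first time with $\|a_t-\xi_{j-1}\|\le R_{\ell+1}$. Let $\tout_j\ge\tin_j$ be the first time with $\|a_t-\zeta_j\|\le W_\ell$. Put $X_j=\min\{\tout_j-\tin_j,\,n_\ell T_0\}$, with $X_j=n_\ell T_0$ if $\tin_j=\infty$. Before $\tin_j$, room $j$ contributes nothing to the answers, and all its signals $w_\alpha(u_t)$ are zero. Condition on the seed and on the earlier links. This fixes $\tin_j$, and from that time on, run $j$ is an algorithm for a fresh room of level $\ell$. By (a),
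\begin{equation}\label{eq:Xj}
\E X_j\ge(1-\eta_\ell)\,n_\ell T_0 .
\end{equation}

We claim that $\min\{t^\star,\bar T\}\ge\sum_jX_j$ outside $\mathcal B$. This is clear if $t^\star\ge\bar T$, so assume $t^\star<\bar T$. A query in the support of a piece deleted in run $j$ is either $j$-bad or within $W_\ell$ of $\zeta_j$. By induction on $t$, the true run and run $j$ therefore make the same queries for $t\le\min\{\tout_j,\bar T-1\}$, and none of these is $j$-bad. The true query at $t^\star$ is $j$-bad for every $j$. Hence $\tout_j<t^\star$ for every $j$. In particular, for $j<M$, the true query at time $\tin_{j+1}$ is within $R_{\ell+1}$ of $\xi_j$. It is thus $j$-bad, and so $\tin_{j+1}>\tout_j$. The intervals $[\tin_j,\tout_j]$ are disjoint and precede $t^\star$, which proves the claim.

Since $\sum_jX_j\le\bar T$, we get $\E\min\{t^\star,\bar T\}\ge\sum_j\E X_j-\bar T\,\Prob(\mathcal B)$. Now \eqref{eq:bad} and \eqref{eq:Xj} give (b).
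\end{proof}

The losses $\eta_\ell$ in Lemma~\ref{lem:time} add across levels, and their sum converges. This is what frees the number of rooms from the dimension. It remains to extend a chain to a loss on all of $\real^p$.

\begin{proposition}[Normalized hard loss]\label{prop:hard}
There are absolute constants $c_0\le1\le C_0$ with the following property. Let $n\ge1$ be an integer and $p\ge C_0\log(2k_S)$. There is a random loss
\[
\Phi=\Phi_0-\Pi-\sum_\alpha\ip{\theta_\alpha}{w_\alpha},
\]
with $\Phi_0$ deterministic, $w_\alpha$ as in \eqref{eq:decomp} and $w_\alpha(0)=0$, that always satisfies Assumption~\ref{as:loss} with $L=C_0$ and $\Delta=C_0n$. For every algorithm using the masked oracle, with probability at least $3/4$,
\[
\|\nabla\Phi(u_t)\|>c_0\qquad\text{for all }t<nT_0/4 .
\]
\end{proposition}

\begin{proof}
Choose $\ell$ with $n_\ell\le n<n_{\ell+1}$, and let $M=\lfloor n/n_\ell\rfloor$. Then $n/2\le Mn_\ell\le n$. Put $\lambda=R_{\ell+1}$ and $s_1=100R_{\ell+2}$. Let $A_0(x)$ equal $0$ for $x\le-2$, $(x+2)^2$ on $[-2,-1]$, and $2x+3$ for $x\ge-1$. Define $P$ in three parts.

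For $s\le s_1$, let $P=\lambda A_0(s/\lambda)\,b_{0,\lambda}$. At $s_1$, start a chain of level $\ell$ with $M$ links and amplitude $2s+3\lambda$. This amplitude satisfies \eqref{eq:amp}, because $203R_{\ell+2}+2M\Lambda_\ell\le5R_{\ell+1}^{1.5}$. After the chain, let $P=A(s)b_{\xi_M,\lambda}$, where $\dot A$ falls linearly from $2$ to $0$ over a unit interval and then stays $0$. Define $\Pi$ by \eqref{eq:decomp} and set
\[
\Phi_0(u)=\sqrt{\lambda^2+\|u\|^2},\qquad\Phi=\Phi_0-P .
\]
By Lemma~\ref{lem:geom}, $\nabla\Phi$ is $C$-Lipschitz. By \eqref{eq:lossless}, $\Phi(0)-\inf\Phi\le\lambda+\sup P\le CM\Lambda_\ell\le Cn$.

We show that $\|\nabla\Phi(s,a)\|>c_0$ whenever $\|a-\xi_M\|>\lambda$. First let $s\le100\lambda$. There $\Phi(\lambda u)/\lambda$ is a fixed function of $(s,\|a\|)$, independent of all parameters. Its derivative in $\|a\|$ is positive for $a\ne0$. On $a=0$ its derivative in $s$ is $s/\sqrt{1+s^2}-A_0'(s)<0$. Its gradient norm tends to $1$ at infinity in this half-space. By compactness in the two variables $(s,\|a\|)$, the gradient norm has a positive absolute lower bound.

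Now let $s\ge100\lambda$. Outside the support of $P$ we have $\|\nabla\Phi\|\ge1/2$. On the support, $\|a\|\le s/100$, so $\|\nabla\Phi_0-e_s\|\le1/16$. Inequality \eqref{eq:steep} holds on the chain. It also holds for $100\lambda\le s\le s_1$, by the first case in the proof of Lemma~\ref{lem:geom}. So $\|\nabla\Phi\|>1/16$ on these parts. After the chain, the support lies in $\|a-\xi_M\|\le\lambda$. This proves the assertion.

Let $t^\star$ be the first time with $\|a_t-\xi_M\|\le W_{\ell+1}$. Before $t^\star$ all queries have gradient norm above $c_0$, and their answers can be simulated from the oracle of the chain. For $d\ge480$ we have $\sum_jR_j^{6-d/40}\le e^{-d/8}$. Hence $\eta_{\ell+1}\le3T_0e^{-d/8}$, which is at most $1/8$ when $C_0$ is large. Lemma~\ref{lem:time}(b) and Markov's inequality give $\Prob(t^\star<Mn_\ell T_0/2)\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
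Take $S=0$, so that $k_S=1$, and $\mathcal G=\{\|\theta\|\le2\}$. Then the masked oracle determines $\Phi(u_t)$. Put $C_1=2C_0/c_0$, and replace the loss of Proposition~\ref{prop:hard} by
\begin{equation}\label{eq:scale}
u\mapsto\frac{C_1^2\varepsilon^2}{C_0L}\,\Phi\Big(\frac{Lu}{C_1\varepsilon}\Big).
\end{equation}
The new gradient is $L$-Lipschitz, the threshold $c_0$ becomes $2\varepsilon$, and the gap is at most $C_1^2n\varepsilon^2/L$. Choose $n=\lfloor N/C_1^2\rfloor$. The gap is then at most $\Delta$, and $nT_0/4\ge cpN$. Averaging over the random loss yields one realization on which the probability over the seed is at least $3/4$.
\end{proof}

\section{Application to control of dynamical systems}\label{sec:control}

\subsection{Lower bound under plant feedback}

We now realize the masked oracle by a plant. Recall $k_*$ from \eqref{eq:kstar}.

\begin{theorem}[Lower bound for equilibrium selection]\label{thm:plant}
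There are absolute constants $c,C>0$ such that the following holds. Let $\rho\in(0,1)$, $H\in[L,\infty]$, $\varepsilon\le c\min\{\kappa,\sqrt{L\Delta}\}$ and $p\ge C\log(2k_*)$. For every algorithm there is a plant satisfying Assumptions~\ref{as:plant} and~\ref{as:H} on which, with probability at least $3/4$,
\[
\|\nabla\Phi(u_t)\|>2\varepsilon\qquad\text{for all }t<c\,k_*\,pL\Delta/\varepsilon^2 .
\]
The plant has a scalar output, and the conclusion holds even if that output is measured too.
\end{theorem}

\begin{proof}
Take $r=\rho^2$ and some $S\ge1$, to be chosen at the end. We pass the signal in \eqref{eq:oracle} through a low-pass filter, so that the gain of the plant does not grow with $\tau$.

\emph{The filter.} Let $m=\lceil\tau\rceil$. Then $1/2\le m(1-\rho)\le2$ and $\rho^{-(m-1)}\le e$. Let $(\varphi_i)$ be the convolution of the uniform distribution on $\{0,\dots,m-1\}$ with itself. It is supported on $[0,2m-2]$, sums to $1$, and is at most $1/m$. The differences $\varphi_i-\varphi_{i-1}$ are supported on $[0,2m-1]$ and have modulus $m^{-2}$ there. By \eqref{eq:z},
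\[
\bar z_t:=\sum_i\varphi_i\sum_\alpha z_{\alpha,t-i}=\sum_iB_i(u_{t-i}),\qquad
B_i(u):=\sum_\alpha\ip{g_{\alpha,i}}{w_\alpha(u)},
\]
where
\[
g_{\alpha,i}=\varphi_i\theta_\alpha+\nu\sum_{k<T_0}(\varphi_{i-k}-\varphi_{i-k-1})\,r^k\gamma_{\alpha,k}.
\]
These vectors sum over $i$ to $\theta_\alpha$, and vanish for $i>I:=T_0+2m$. Since $\nu^2=S^2\rho^4/(1-\rho^4)$, under the unconditioned Gaussian law
\[
\E\sum_i\rho^{-2i}\|g_{\alpha,i}\|^2\le\frac{e^4}m+\nu^2\cdot\frac{2e^4}{\rho^2m^3}\cdot\frac1{1-\rho^2}\le CS^2(1-\rho).
\]
Let $\mathcal G$ be the event that $\|\theta\|\le2$ and that this sum is at most four times its mean. By Markov's inequality, $\Prob(\mathcal G)\ge1/2$. We apply Proposition~\ref{prop:hard} with this $\mathcal G$.

\emph{The plant.} Put $\bar\rho=\sqrt{1-\rho^2}$. The state is $x=(\omega,x^0,\dots,x^I)$. With $x^{I+1}:=0$, define
\begin{gather*}
x^i_{t+1}=\rho x^{i+1}_t+\rho^{-i}B_i(u_t),\qquad\omega_{t+1}=\rho(\rho\omega_t+\bar\rho x^0_t),\\
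h(x)=\bar\rho(\rho\omega+\bar\rho x^0),\qquad\Psi(u,y)=\Phi_0(u)-\Pi(u)-y .
\end{gather*}
The rest state is $x_{\rm ss}(0)=0$. Substitution gives $x^0_{t+1}=\bar z_t$ and $y_{t+1}=\rho^2y_t+(1-\rho^2)\bar z_t$. The steady-state output is thus $\sum_\alpha\ip{\theta_\alpha}{w_\alpha(u)}$, and the steady-state cost is the loss $\Phi$ of Proposition~\ref{prop:hard}. Both $y_{t+1}$ and $\Psi(u_t,y_{t+1})$ can be computed from the inputs and the answers \eqref{eq:oracle} up to time $t$. Every controller for this plant is therefore an algorithm for the masked oracle.

\emph{Its constants.} Since $\rho^2+\bar\rho^2=1$, the state matrix has norm at most $\rho$, and $L_h=\bar\rho$. Also $L_\Psi=1$. Near any point at most one $w_\alpha$ is nonzero. By the choice of $\mathcal G$, the map $u\mapsto(\rho^{-i}B_i(u))_i$ and its Jacobian are then both $CS\sqrt{1-\rho}$-Lipschitz. Hence $L_\Psi L_hL_f/(1-\rho)\le CS$. For $j\ge1$, the gradient $\nabla_jY$ is $CS(1-\rho)\rho^j$-Lipschitz. After enlarging $C_0$, Assumptions~\ref{as:plant} and~\ref{as:H} hold with gain and curvature at most $C_0S$.

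\emph{Scaling.} Rescale the input and the cost as in \eqref{eq:scale}, with $n=\lfloor N/C_1^2\rfloor$. The gain becomes at most $C_1\varepsilon S$ and the curvature at most $LS$. Choose
\[
S=\min\{\kappa/(C_1\varepsilon),\,H/L\}.
\]
The plant then belongs to the class. Write $\bar S=2\min\{\kappa/\varepsilon,H/L\}$. For $\varepsilon\le\kappa/(2C_1^2)$ we have $S\ge1$ and $\bar S\le1+S^2\le\bar S^2$. Since $k_S=\max\{1,\frac\tau4\log(1+S^2)\}$, this gives $k_*/5\le k_S\le k_*$. So Proposition~\ref{prop:hard} applies, and $nT_0/4\ge ck_*pN$. Averaging over the random plant completes the proof.
\end{proof}

Theorem~\ref{thm:plant} allows inputs of any size and any time variation. In the worst case, simultaneous or multi-frequency probing of the $p$ inputs still costs order $k_*$ steps per input and per descent step.

\begin{remark}[Known terminal cost]
If $\kappa\ge\sqrt{L\Delta}$, the theorem holds even when $\Psi$ is known to the controller. Add $\varphi_i(\Pi(u)-\Pi(0))$ to $B_i(u)$, and take the deterministic cost $\Psi(u,y)=\Phi_0(u)-\Pi(0)-y$. The function $\Pi$ has a $C$-Lipschitz gradient and oscillation at most $Cn$, so it is $C\sqrt n$-Lipschitz. The normalized gain becomes $C(S+\sqrt n)$, and the curvature remains at most $CS$. After scaling, with a larger $C_0$ and with $n$ reduced by a constant factor, the gain is at most $\kappa$.
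\end{remark}

\subsection{Lipschitz plants: direct search with held inputs}

A \emph{block} consists of $k$ consecutive steps with the same input. Its measurement is the one returned by its last step.

\begin{algo}[Two-point direct search of~\cite{RB}, with held inputs]\label{alg:hold}
Set $U_0=0$. For $i=0,2,4,\dots$, draw $v\sim\mathcal N(0,I_p/p)$. Apply $U_i$ for one block, and then $U_{i+1}=U_i+\delta v$ for one block. Let $U_{i+2}$ be the one of these two inputs with the smaller measurement.
\end{algo}

\begin{theorem}[Complexity of Algorithm~\ref{alg:hold}]\label{thm:hold}
Let Assumption~\ref{as:plant} hold and let $\varepsilon\le\kappa$. Choose
\[
\delta=\frac{\varepsilon}{L\sqrt{2\pi p}},\qquad k=\Big\lceil\tau\log\frac{16\kappa\sqrt{2\pi p}}\varepsilon\Big\rceil .
\]
Then $\min_{t<T}\E\|\nabla\Phi(u_t)\|\le\varepsilon$ for $T=2k\lceil4\pi pN\rceil$. Under exact feedback the same holds with $k=1$.
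\end{theorem}

\begin{proof}
Let $e_i$ be the distance from the state at the start of block $i$ to $x_{\rm ss}(U_i)$. The map $x_{\rm ss}$ is $L_f/(1-\rho)$-Lipschitz, so
\[
e_0=0,\qquad e_{i+1}\le\rho^ke_i+\frac{L_f}{1-\rho}\|U_{i+1}-U_i\| .
\]
Since $\E\|U_{i+1}-U_i\|\le\delta$ and $\rho^k\le1/2$, we get $\E e_i\le2\delta L_f/(1-\rho)$. The measurement of block $i$ differs from $\Phi(U_i)$ by at most $b_i=L_\Psi L_h\rho^ke_i$, and $\E b_i\le2\kappa\rho^k\delta$. For even $i$,
\[
\Phi(U_{i+2})\le\min\{\Phi(U_i),\Phi(U_{i+1})\}+b_i+b_{i+1}.
\]
As in~\cite{RB}, integrating the smoothness inequality over $\{\ip{\nabla\Phi(u)}v<0\}$ gives
\[
\E\min\{\Phi(u),\Phi(u+\delta v)\}\le\Phi(u)-\frac{\delta\|\nabla\Phi(u)\|}{\sqrt{2\pi p}}+\frac{L\delta^2}4 .
\]
Summing over $J=\lceil4\pi pN\rceil$ pairs of blocks,
\[
\frac1J\sum_{j<J}\E\|\nabla\Phi(U_{2j})\|\le\sqrt{2\pi p}\Big(\frac\Delta{J\delta}+\frac{L\delta}4+4\kappa\rho^k\Big)\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4 .
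\]
Under exact feedback, take $b_i=0$.
\end{proof}

\subsection{Smooth plants: cancelling the transient}

When $H<\infty$, a block length independent of $\varepsilon$ is enough. The transient left after such a block can be far too large to ignore. However, its dependence on old inputs changes slowly with the operating point, so it can be estimated occasionally and subtracted. Algorithm~\ref{alg:smooth} keeps an estimate $\hat G_l$ of the sensitivity to the input applied $l$ blocks earlier, and refreshes it once every $2^l$ iterations.

\begin{algo}[Pulse tests with transient cancellation]\label{alg:smooth}
Set
\[
\bar\varepsilon=\varepsilon/5,\qquad\eta=\bar\varepsilon/(8L),\qquad\bar m=\lceil\log_2(\kappa/\bar\varepsilon)\rceil,\qquad k=\lceil2\tau\log(6H/L)\rceil .
\]
Let $C_2$ be a large absolute integer. Start with $u=0$ and $\hat G_l=0\in\real^p$ for all $l\ge0$. For $J=0,1,2,\dots$:
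\begin{enumerate}
\item Let $m$ be the largest integer in $\{1,\dots,\bar m\}$ such that $2^{m-1}$ divides $J$. Put $q=C_2pm$ and $\delta=\eta2^{-q/2}$.
\item Apply $u$ for $q$ blocks. Then, for $i=1,\dots,p$, apply $u$ plus $\delta$ times the $i$th unit vector for one block (pulse $i$), followed by $u$ for $m-1$ blocks.
\item For each block, subtract $\sum_l\ip{\hat G_l}{U^l-u}$ from its measurement, where $U^l$ is the input $l$ blocks earlier. Denote this residual by $Z_{\rm ref}$ for block $q$, and by $Z_{i,l}$ for the block $l$ blocks after pulse $i$.
\item For $0\le l<m$ and each $i$, add $(Z_{i,l}-Z_{\rm ref})/\delta$ to entry $i$ of $\hat G_l$.
\item Put $g=\sum_l\hat G_l$. If $g\ne0$, replace $u$ by $u-\eta g/\|g\|$.
\end{enumerate}
\end{algo}

\begin{theorem}[Complexity of Algorithm~\ref{alg:smooth}]\label{thm:smooth}
Let Assumptions~\ref{as:plant} and~\ref{as:H} hold with $H<\infty$, and let $\varepsilon\le\kappa$. Algorithm~\ref{alg:smooth} applies an input with $\|\nabla\Phi(u)\|\le\varepsilon$ within
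\[
O\big(p\,[1+\tau\log(2H/L)]\,[N+\log(2\kappa/\varepsilon)]\big)
\]
plant steps.
\end{theorem}

\begin{proof}
\emph{Linearization.} For $l\ge1$, put $G_l(u)=\sum_{lk\le j<(l+1)k}\nabla_jY(u,u,\dots)$. Let $G_0=\nabla\Phi-\sum_{l\ge1}G_l$. The choice of $k$ gives $H\rho^{lk/2}\le L6^{-l}$ for $l\ge1$. Hence every $G_l$ is $2L6^{-l}$-Lipschitz. Also $\|G_l\|\le\kappa\rho^{lk}\le\kappa36^{-l}$ for $l\ge1$.

Let $\mathcal Y(U^0,U^1,\dots)$ be the measurement of a block, as a function of the block inputs. If $\|U^l-u\|\le\omega_l$ for a nondecreasing sequence $\omega_l$, then
\begin{equation}\label{eq:lin}
\Big|\mathcal Y(U^0,U^1,\dots)-\Phi(u)-\sum_{l\ge0}\ip{G_l(u)}{U^l-u}\Big|\le2L\sum_{l\ge0}6^{-l}\omega_l^2 .
\end{equation}
To see this, let $\mathcal Y_l=\mathcal Y(U^0,\dots,U^{l-1},U^l,U^l,\dots)$. Then $\mathcal Y_0=\Phi(U^0)$ is within $L\omega_0^2/2$ of $\Phi(u)+\ip{\nabla\Phi(u)}{U^0-u}$. By Assumption~\ref{as:H}, $\mathcal Y_l-\mathcal Y_{l-1}$ is within $2L6^{-l}\omega_l^2$ of $\ip{\sum_{j\ge l}G_j(u)}{U^l-U^{l-1}}$. Summing over $l$ gives \eqref{eq:lin}.

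\emph{Accuracy of the estimates.} Put $E_l=G_l(u)-\hat G_l$. We prove by induction on $J$ that
\begin{equation}\label{eq:inv}
\|E_l\|\le\tfrac34\bar\varepsilon3^{-l}\quad\text{right after each update of }\hat G_l .
\end{equation}
Between two updates of $\hat G_l$, the point $u$ moves by at most $2^l\eta$. This changes $G_l$ by at most $2L3^{-l}\eta=\bar\varepsilon3^{-l}/4$. For $l\ge\bar m$ we always have $\|E_l\|\le\kappa36^{-l}\le\bar\varepsilon3^{-l}$. Since iteration $0$ updates every $l<\bar m$, \eqref{eq:inv} implies
\begin{equation}\label{eq:inv2}
\|E_l\|\le\bar\varepsilon3^{-l}\quad\text{for all $l$, from the end of step 4 of iteration $0$ onward.}
\end{equation}

Consider a residual used in iteration $J$. We may apply \eqref{eq:lin} with $\omega_l=\delta$ for $l<q$ and $\omega_l=(l+1)\eta$ for $l\ge q$. The residual then equals
\[
\Phi(u)+\sum_l\ip{E_l}{U^l-u}+O(L\eta^22^{-q}).
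\]
Inputs applied before this iteration have lag at least $q$. By \eqref{eq:inv2}, they contribute $O(\bar\varepsilon\eta2^{-q})$ to the sum. If $J=0$, they equal $u$ and contribute nothing. The remaining terms come from the pulses of this iteration, so
\[
\frac{Z_{i,l}-Z_{\rm ref}}\delta=\sum_{j=0}^{i-1}(E_{l+jm})_{i-j}+O(\bar\varepsilon2^{-q/2}).
\]
The term $j=0$ cancels the old error. For each $j\ge1$, the entries $(E_{l+jm})_{i-j}$ form a truncated shift of $E_{l+jm}$ as $i$ varies. If $J=0$, these terms have $l+jm\ge\bar m$. In all cases the new error has norm at most
\[
\sum_{j\ge1}\bar\varepsilon3^{-l-jm}+C\sqrt p\,\bar\varepsilon2^{-q/2}\le\tfrac12\bar\varepsilon3^{-l}+\tfrac14\bar\varepsilon3^{-m},
\]
provided that $C_2$ is large. This proves \eqref{eq:inv}.

\emph{Descent.} By \eqref{eq:inv2}, $\|g-\nabla\Phi(u)\|\le3\bar\varepsilon/2$ in step 5. If $\|\nabla\Phi(u)\|>5\bar\varepsilon$, then $\ip{\nabla\Phi(u)}{g/\|g\|}\ge2\bar\varepsilon$. The step then lowers $\Phi$ by at least $2\eta\bar\varepsilon-L\eta^2/2\ge\varepsilon^2/(200L)$. Hence $\|\nabla\Phi(u)\|\le\varepsilon$ in some iteration $J\le200N$. Each iteration takes $O(pmk)$ steps, and the values of $m$ up to iteration $J$ sum to at most $\bar m+2J$.
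\end{proof}

For every fixed smooth plant, Theorem~\ref{thm:smooth} gives the static rate $O(\varepsilon^{-2})$ as $\varepsilon\to0$, with a block length that does not depend on $\varepsilon$ or $p$.

\subsection{Minimax complexity}

\begin{corollary}[Minimax complexity under bandit feedback]\label{cor:main}
There are absolute constants $c,C>0$ such that the following hold for $\varepsilon\le c\sqrt{L\Delta}$.
\begin{enumerate}
\item[(i)] If $p\ge C$, then $\mathcal T_{\rm exact}=\Theta(pL\Delta/\varepsilon^2)$.
\item[(ii)] Let $\varepsilon\le c\kappa$ and $p\ge C\log(2k_*)$. Suppose either that $p\le\kappa/\varepsilon\le H/L$, or that $H/L\le\kappa/\varepsilon\le2^N$. Then
\[
\mathcal T_{\rm plant}=\Theta\Big(\frac{pL\Delta}{\varepsilon^2}\Big[1+\tau\log\Big(2\min\Big\{\frac\kappa\varepsilon,\frac HL\Big\}\Big)\Big]\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The conclusions of Theorems~\ref{thm:static} and~\ref{thm:plant} imply $\E\min_t\|\nabla\Phi(u_t)\|\ge3\varepsilon/2$, which gives the lower bounds. Theorem~\ref{thm:hold} gives the upper bound in (i) and in the first case of (ii). Theorem~\ref{thm:smooth} gives it in the second case.
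\end{proof}

\section{Conclusions}\label{sec:concl}

Above an absolute dimension threshold, two-point direct search has the optimal complexity $\Theta(pL\Delta\varepsilon^{-2})$ for exact bandit feedback, however small $\varepsilon$ is. A contractive plant multiplies this cost by $k_*$. The logarithm in $k_*$ depends on the accuracy for Lipschitz plants, and only on the curvature of the transients for smooth ones. Constant disturbances are a special case of time-varying ones, so the lower bounds also apply to the time-varying framework of~\cite{RB}.

Several questions remain. Our constants are very large, and we have not determined the smallest dimension in which Theorem~\ref{thm:static} holds. For plants, we have no matching bounds when $p<C\log(2k_*)$. For Lipschitz plants, a factor $\log p/\log(\kappa/\varepsilon)$ separates our bounds when $p$ is superpolynomial in $\kappa/\varepsilon$. Finally, our hard plants have order $pk_*$ hidden states, and plants of low order may be easier.

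\end{document}
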